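\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ip}[1]{\langle #1 \rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ceil}[1]{\left\lceil #1 \right\rceil}
\DeclareMathOperator{\rows}{rows}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\gap}{gap}
\renewcommand{\epsilon}{\varepsilon}

\title{Learning with Good Features:\\ A Short Proof by Pricing the Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

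\begin{abstract}
\citet{LSW20} showed that when rewards are uniformly within $\epsilon$ of a linear function of $d$-dimensional features, an action with suboptimality at most $2\epsilon(1+\sqrt{2d})$ can be found with $4d\log\log d+16$ queries. We prove this from scratch in a few lines, using $2d$ queries. The learner queries the set $C$ that maximises $2^{-|C|}\det\sum_{a\in C}aa^\top$. The error is small because no insertion improves $C$, and the set is small because no deletion does. The proof needs neither the theory of optimal design used in the original, nor the exchange arguments behind the simplest known alternatives. We also give complete proofs of the applications to bandits and to reinforcement learning with a generative model. For bandits, the shorter analysis removes a factor of $\log(n)$ from the misspecification term without changing the algorithm.
\end{abstract}

\section{Introduction}
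\citet{du2019good} showed that features with a small uniform approximation error $\epsilon$ may be of almost no use for finding an $O(\epsilon)$-optimal action. \citet{LSW20} responded with a positive result: for any $d$-dimensional features, $O(d\log\log d)$ queries suffice to find an $O(\epsilon\sqrt d)$-optimal action. This is the main result of their article (Proposition~4.2 there), and its difficulty lies in choosing the queries. For that step they cite the existence of a near-optimal design with small support, which rests on the theorem of \citet{KW60} and the convergence analysis of a suitably initialised Frank--Wolfe method \citep{Tod16}.

The purpose of this note is to show that the step becomes almost immediate if the number of queries is not fixed in advance. Instead, each query has a price: it must double the determinant of the design matrix.

After recalling the problem (Section~\ref{sec:prob}), we prove the main result with the same error and fewer queries (Section~\ref{sec:pos}). That section is all that is needed for the new proof. We then prove the two applications given by \citet{LSW20}, to stochastic bandits (Section~\ref{sec:bandits}) and to reinforcement learning (Section~\ref{sec:rl}). Beyond elementary linear algebra, the only facts taken on trust are the subgaussian and Hoeffding tail bounds and the Bellman equations, and these appear only in the applications.

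\paragraph{Related work}
The set we construct is a volumetric spanner in the sense of \citet{HK16}, who obtained one of size $12d$ by spectral sparsification. Selecting vectors by maximising a determinant goes back to Auerbach bases, known in the bandit literature as barycentric spanners \citep{AK08}. The closest work, and the simplest earlier route to the main result that we know, maximises the determinant over sets of a \emph{fixed} size and analyses the effect of exchanging two vectors \citep{MO18,MSTX19,BMV23,FL26}. These arguments already imply the statement of Lemma~\ref{lem:core}, so our contribution is its proof, which we compare with theirs in Section~\ref{sec:pos}. Our objective is the familiar Lagrangian of $D$-optimal design restricted to weights in $\{0,1\}$, and insertions and deletions are old moves in design algorithms \citep{Fed72,Mit74}. We have not seen them used to prove the lemma in this way. \citet{DV19} give an argument with insertions only, which needs a norm bound and $3d\log(1+1/(d\epsilon^2))$ queries. Work related to the applications is discussed in their own sections.

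\paragraph{Notation}
We write $\rows(\Phi)$ for the set of rows of $\Phi$, viewed as column vectors, and $\norm{x}_A^2=x^\top Ax$ for positive definite $A$. Logarithms are natural unless a base is shown.

\section{Problem setup}\label{sec:prob}
Let $\Phi\in\R^{k\times d}$ be a known feature matrix. Like \citet{LSW20}, we assume throughout that its rows are distinct and span $\R^d$, and we identify each of the $k$ actions with its row. The unknown reward vector $\mu$ belongs to
\[
\cH_\Phi^\epsilon=\{\mu\in\R^k:\norm{\mu-\Phi\theta}_\infty\le\epsilon\text{ for some }\theta\in\R^d\}\,.
\]
Querying an action $a$ reveals $\mu_a$. After making its queries, the learner names an action $\hat a$.

\begin{definition}
The query complexity $c_\delta^{\max}(\cH)$ is the infimum of the worst-case expected number of queries, taken over learners that ensure $\mu_{\hat a}>\max_a\mu_a-\delta$ almost surely for every $\mu\in\cH$.
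\end{definition}

A \emph{design} is a probability distribution $\rho$ on $\rows(\Phi)$ for which $G(\rho)=\sum_a\rho(a)aa^\top$ is invertible. Its quality is measured by $g(\rho)=\max_{b\in\rows(\Phi)}\norm{b}^2_{G(\rho)^{-1}}$.

\section{Positive result}\label{sec:pos}

\begin{theorem}\label{thm:main}
If $\delta>2\epsilon(1+\sqrt{2d})$, then $c_\delta^{\max}(\cH_\Phi^\epsilon)\le 2d$.
\end{theorem}

This contains Proposition~4.2 of \citet{LSW20}, since $2d\le4d\log\log d+16$ for all $d\ge2$, which is when the latter is defined. The queries are supplied by the following lemma, where $G_C=\sum_{a\in C}aa^\top$.

\begin{lemma}\label{lem:core}
There is a set $C\subseteq\rows(\Phi)$ with $|C|\le2d$ such that $G_C$ is invertible and $\norm{b}^2_{G_C^{-1}}\le1$ for all $b\in\rows(\Phi)$. Hence the uniform distribution $\rho$ on $C$ is a design with $g(\rho)\le|C|\le2d$.
\end{lemma}

\begin{proof}
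Let $C$ maximise $2^{-|C|}\det G_C$ over all subsets of $\rows(\Phi)$. Since the rows span $\R^d$, the maximum is positive and $G=G_C$ is invertible. For a row $b$, let $h_b=\norm{b}^2_{G^{-1}}$. The matrix $G^{-1}bb^\top$ has rank at most one and trace $h_b$, so
\begin{equation}\label{eq:det}
\det(G\pm bb^\top)=(1\pm h_b)\det G\,.
\end{equation}
If $b\notin C$, then inserting $b$ at most doubles the determinant, so $h_b\le1$. If $b\in C$, then deleting $b$ leaves a determinant between $0$ and $\frac12\det G$, so $\frac12\le h_b\le1$. Therefore
\[
|C|/2\le\sum_{b\in C}h_b=\tr(G^{-1}G)=d\,.\qedhere
\]
\end{proof}

What remains is one application of Cauchy--Schwarz, as in Proposition~4.5 of \citet{LSW20}. The observation error $\beta$ is only needed in Section~\ref{sec:rl}.

\begin{proposition}\label{prop:ls}
Let $\mu\in\cH_\Phi^\epsilon$, let $\rho$ be a design and suppose that $|y_a-\mu_a|\le\beta$ on its support. Then $\hat\theta=G(\rho)^{-1}\sum_a\rho(a)y_aa$ satisfies
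$\norm{\Phi\hat\theta-\mu}_\infty\le\epsilon+(\epsilon+\beta)\sqrt{g(\rho)}$.
\end{proposition}

\begin{proof}
Choose $\theta$ with $\norm{\mu-\Phi\theta}_\infty\le\epsilon$ and put $z_a=y_a-\ip{a,\theta}$. For every row $b$,
\[
\ip{b,\hat\theta-\theta}^2
=\Big(\sum_a\rho(a)\,z_a\,b^\top G(\rho)^{-1}a\Big)^2
\le\Big(\sum_a\rho(a)z_a^2\Big)\norm{b}^2_{G(\rho)^{-1}}
\le(\epsilon+\beta)^2g(\rho)\,.
\]
The claim follows because $|\ip{b,\theta}-\mu_b|\le\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Query the set $C$ of Lemma~\ref{lem:core}, form $\hat\theta$ from the uniform design on $C$ with $y_a=\mu_a$, and return an action $\hat a$ maximising $\ip{a,\hat\theta}$. By Proposition~\ref{prop:ls} with $\beta=0$, every action $b$ satisfies
\[
\mu_b-\mu_{\hat a}\le\ip{b-\hat a,\hat\theta}+2\epsilon(1+\sqrt{2d})<\delta\,.\qedhere
\]
\end{proof}

\paragraph{Comparison to exchange arguments}
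When $|C|$ is fixed, a vector $b$ can enter only if another leaves. To learn anything about $h_b$, one must then analyse the exchange of $b$ with each $a\in C$ and average over $a$. \citet{BMV23} use the Sherman--Morrison formula to derive
\[
\det(G-aa^\top+bb^\top)=\big[(1-h_a)(1+h_b)+(a^\top G^{-1}b)^2\big]\det G\,,
\]
and sum this with the help of the trace identity and a second identity for the cross terms. \citet{FL26} pass to the matrix $G+bb^\top$, relate its inverse to $G^{-1}$ and find the departing vector by averaging. \citet{MO18} carry out the averaging by a double count in the Cauchy--Binet formula. With a price on queries this whole step disappears. Each comparison involves one vector, only one matrix is ever inverted, and the bound on $h_b$ is read directly from~\eqref{eq:det}.

\paragraph{Discussion}
Exchange arguments give Lemma~\ref{lem:core} with $2d-1$ vectors. So does ours: for a maximiser of smallest cardinality, $h_b>\frac12$ on $C$.

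Other prices trade size against quality. Fix $\tau>0$ and maximise $(1+\tau)^{-|C|}\det G_C$ over multisets, which is possible because $\det G_C$ grows at most polynomially in $|C|$. Now any row can be inserted, so \eqref{eq:det} gives $h_b\le\tau$ for all rows, and $h_b\ge\tau/(1+\tau)$ on $C$. Hence $|C|\le(1+1/\tau)d$ and the empirical distribution of $C$ has $g(\rho)\le(1+\tau)d$. As $\tau\to0$ this approaches the optimal value $d$ found by \citet{KW60}.

\section{Misspecified linear bandits}\label{sec:bandits}
Let $k\ge2$ and $\mu\in\cH_\Phi^\epsilon$. Fix an optimal action $a^*$ and assume that $\gap(a)=\mu_{a^*}-\mu_a\le1$ for all $a$. In round $t\le n$ the learner plays $X_t\in\rows(\Phi)$ and observes $Y_t=\mu_{X_t}+\eta_t$, where the $\eta_t$ are independent and $1$-subgaussian. The regret is $R_n=\E\sum_{t=1}^n\gap(X_t)$.

Fix an integer $m_1$ with $2d\le m_1\le128d\log(nk)$. For $\ell\ge0$ let
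\[
m_\ell=2^{\ell-1}m_1\,,\qquad w_\ell=\sqrt{4d\log(nk)/m_\ell}\,.
\]
Phased elimination starts from $\cA_1=\rows(\Phi)$ and does the following in episode $\ell=1,2,\ldots$, with all linear algebra carried out in the span of $\cA_\ell$.
\begin{enumerate}
\item Choose any design $\rho$ on $\cA_\ell$ with $g(\rho)\le2d$ and at most $m_1$ support points. One exists by Lemma~\ref{lem:core}.
\item Play each $a\in\cA_\ell$ exactly $\ceil{m_\ell\rho(a)}$ times. Summing over these rounds, let $G=\sum_sX_sX_s^\top$ and $\hat\theta=G^{-1}\sum_sX_sY_s$.
\item Set $\cA_{\ell+1}=\{a\in\cA_\ell:\ip{\hat\theta,b-a}\le2w_\ell\text{ for all }b\in\cA_\ell\}$.
\end{enumerate}
The algorithm of \citet{LSW20} with confidence level $1/(nk)$ is the case $m_1=\ceil{4d\log\log d}+16$, which is in the permitted range because $k\ge d\ge2$. Their Proposition~5.1 is the following bound with an additional factor of $\log(n)$ in the second term.

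\begin{proposition}\label{prop:bandit}
There is a universal constant $c$ such that phased elimination satisfies
\[
R_n\le c\left[\sqrt{dn\log(nk)}+\epsilon n\sqrt d\right]\,.
\]
\end{proposition}

\begin{proof}
Condition on the history before episode $\ell$, which determines the actions played in it, and suppose that the episode ends by round $n$. Its length is between $m_\ell$ and $2m_\ell$. Since $G\succeq m_\ell G(\rho)$, we have $\norm{b}^2_{G^{-1}}\le2d/m_\ell$ for $b\in\cA_\ell$, so the empirical distribution of the plays is a design on $\cA_\ell$ with $g\le4d$. Let $\kappa=\epsilon(1+2\sqrt d)$ and $Z_b=b^\top G^{-1}\sum_sX_s\eta_s$. Proposition~\ref{prop:ls}, applied to the noiseless rewards, gives
\[
|\ip{b,\hat\theta}-Z_b-\mu_b|\le\kappa\qquad\text{for all }b\in\cA_\ell\,.
\]
The variable $Z_b$ is subgaussian with variance proxy $\norm{b}^2_{G^{-1}}\le 2d/m_\ell$, so $\bbP(\pm Z_b>xw_\ell)\le(nk)^{-x^2}$ for $x>0$ and either sign. Hence, except with probability at most $n^{-1}+n^{-9/16}$,
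\begin{equation}\label{eq:good}
Z_b\le w_\ell\ \text{ for all }b\in\cA_\ell\,,\qquad\text{and}\qquad Z_{a^*}\ge-\tfrac34w_\ell\ \text{ if }a^*\in\cA_\ell\,.
\end{equation}
At most $\log_2(n+1)$ episodes are completed, so failures of \eqref{eq:good} contribute at most $2n^{7/16}\log_2(n+1)=O(\sqrt n)$ to the regret. Assume from now on that there are none.

If $a^*\in\cA_\ell$ and $w_\ell\ge8\kappa$, then for all $b\in\cA_\ell$,
\[
\ip{\hat\theta,b-a^*}\le\tfrac74w_\ell+2\kappa-\gap(b)\le2w_\ell-\gap(b)\,.
\]
Thus $a^*$ survives the episode. If $b$ survives, then the left-hand side is at least $-2w_\ell$, and so $\gap(b)\le4w_\ell$.

Now let round $t\le n$ belong to episode $\ell$. Let $i\ge1$ be the first episode with $w_i<8\kappa$ or $i=\ell$. Every action in $\cA_i$ has gap at most $4w_{i-1}=4\sqrt2\,w_i$. For $i>1$ this follows by induction from the previous paragraph, and for $i=1$ from $4w_0\ge1$. Since $X_t\in\cA_\ell\subseteq\cA_i$ and $t\le2(m_1+\dots+m_\ell)\le4m_\ell$,
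\[
\gap(X_t)\le4\sqrt2\,(w_\ell+8\kappa)\le16\sqrt{2d\log(nk)/t}+32\sqrt2\,\kappa\,.
\]
Summing over $t\le n$ and using $\kappa\le3\epsilon\sqrt d$ gives the result.
\end{proof}

\paragraph{Other approaches}
The original proof tracks the best surviving action through every episode and loses $O(\epsilon\sqrt d)$ each time, which is the source of the logarithm. Ending the analysis once the confidence width reaches the bias is a known device \citep{CKJ21,ZZJ21}, and other algorithms are known to adapt to an unknown $\epsilon$ \citep{FGMZ20}. Our only addition is the asymmetry in \eqref{eq:good}. The optimal action needs no union bound, which leaves room for the bias under the original elimination threshold.

\section{Reinforcement learning}\label{sec:rl}
Consider a finite MDP with rewards in $[0,1]$, discount factor $\gamma\in(0,1)$ and a generative model. The value and action-value functions of a policy $\pi$ are $V^\pi$ and $Q^\pi$, and those of an optimal policy are $V^*$ and $Q^*$. The loss of $\pi$ is $L(\pi)=\max_s(V^*(s)-V^\pi(s))\le1/(1-\gamma)$. The rows of $\Phi$ are now indexed by state-action pairs, and $Q^\pi\in\cH_\Phi^\epsilon$ for every policy $\pi$, where $\epsilon>0$.

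\paragraph{Related work}
\citet{LSW20} combine an error propagation formula for the whole sequence of policies with a bound on the loss of a greedy policy. It is shorter to use the one-step inequality of Lemma~\ref{lem:step} below. That inequality is classical \citep[Section~6.2]{BT96} and is used for this purpose in the lecture notes of \citet{Sze21}. We include its proof to keep the account self-contained. The simplification in this section comes from Lemma~\ref{lem:core}.

\paragraph{Approximate policy iteration}
Let $\rho$ be any design with $g(\rho)\le2d$, let $C$ be its support and let $\pi_1$ be arbitrary. In iteration $i$, estimate $Q^{\pi_i}$ at each pair in $C$ by averaging the discounted returns of $m$ independent roll-outs of length $n$. Compute $\hat\theta_i$ from these averages as in Proposition~\ref{prop:ls}, and let $\pi_{i+1}$ be greedy with respect to $\Phi\hat\theta_i$.

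The next result is Theorem~6.1 of \citet{LSW20} with an explicit constant. We assume that $\epsilon\sqrt d<1$, since otherwise every policy satisfies the conclusion.

\begin{theorem}\label{thm:rl}
Let $\alpha\in(0,1)$ and
\[
K=\ceil{\frac{\log\frac{1}{\epsilon\sqrt d}}{1-\gamma}}\,,\qquad
m=\ceil{\frac{\log\frac{2K|C|}{\alpha}}{2\epsilon^2(1-\gamma)^2}}\,,\qquad
n=\ceil{\frac{\log\frac{1}{\epsilon(1-\gamma)}}{1-\gamma}}\,.
\]
Then $L(\pi_{K+1})\le12\epsilon\sqrt d/(1-\gamma)^2$ with probability at least $1-\alpha$.
\end{theorem}

With the design of Lemma~\ref{lem:core}, the algorithm draws at most $2dKmn$ samples, which removes the factor $\log\log d$ from the original count.

\begin{lemma}\label{lem:step}
If $\norm{Q-Q^\pi}_\infty\le\delta$ and $\pi'$ is greedy with respect to $Q$, then $L(\pi')\le\gamma L(\pi)+2\delta/(1-\gamma)$.
\end{lemma}

\begin{proof}
Let $D=\max_{s,a}(Q^\pi(s,a)-V^{\pi'}(s))$. Then $V^\pi\le V^{\pi'}+D$, so the Bellman equations give $Q^\pi\le Q^{\pi'}+\gamma D$. Since $\pi'$ is greedy, for all $s$ and $a$,
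\[
Q^\pi(s,a)\le Q^\pi(s,\pi'(s))+2\delta\le V^{\pi'}(s)+\gamma D+2\delta\,.
\]
Hence $D\le2\delta/(1-\gamma)$. In the same way, $V^*\le V^\pi+L(\pi)$ gives $Q^*\le Q^\pi+\gamma L(\pi)$. Therefore
$V^*(s)=\max_aQ^*(s,a)\le V^{\pi'}(s)+D+\gamma L(\pi)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rl}]
Returns lie in $[0,1/(1-\gamma)]$, and truncation changes them by at most $\gamma^n/(1-\gamma)\le\epsilon$. By Hoeffding's inequality, conditionally on the earlier iterations, each of the $K|C|$ averages differs from its mean by more than $\epsilon$ with probability at most $2\exp(-2m\epsilon^2(1-\gamma)^2)\le\alpha/(K|C|)$. So with probability at least $1-\alpha$, Proposition~\ref{prop:ls} applies with $\beta=2\epsilon$ in every iteration $i\le K$ and gives
\[
\norm{\Phi\hat\theta_i-Q^{\pi_i}}_\infty\le\delta\,,\qquad\text{where }\delta=\epsilon(1+3\sqrt{2d})\,.
\]
Applying Lemma~\ref{lem:step} $K$ times and using $\gamma^K\le\epsilon\sqrt d$,
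\[
L(\pi_{K+1})\le\frac{\gamma^K}{1-\gamma}+\frac{2\delta}{(1-\gamma)^2}
\le\frac{(3+6\sqrt2)\,\epsilon\sqrt d}{(1-\gamma)^2}
\le\frac{12\epsilon\sqrt d}{(1-\gamma)^2}\,.\qedhere
\]
\end{proof}

\section{Conclusions}
The positive result on learning with good features follows from a single maximisation over subsets, the rank-one determinant identity, a trace and Cauchy--Schwarz. Leaving the number of queries free allows accuracy and size to be checked separately, one by insertion and the other by deletion.

The results concern the number of queries and samples, and we make no claim about running time. The proof of Lemma~\ref{lem:core} applies to any spanning set that cannot be improved by a single insertion or deletion, so local search finds a suitable set in finitely many steps. It would be interesting to know whether such a search can compete with the polynomial-time methods of \citet{Tod16} and \citet{BMV23}.

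\begin{thebibliography}{99}

\bibitem[Awerbuch and Kleinberg(2008)]{AK08}
B.~Awerbuch and R.~Kleinberg.
Online linear optimization and adaptive routing.
\emph{Journal of Computer and System Sciences}, 74(1):97--114, 2008.

\bibitem[Bertsekas and Tsitsiklis(1996)]{BT96}
D.~P. Bertsekas and J.~N. Tsitsiklis.
\emph{Neuro-Dynamic Programming}. Athena Scientific, 1996.

\bibitem[Bhaskara et~al.(2023)]{BMV23}
A.~Bhaskara, S.~Mahabadi, and A.~Vakilian.
Tight bounds for volumetric spanners and applications.
In \emph{NeurIPS}, 2023. arXiv:2310.00175.

\bibitem[Camilleri et~al.(2021)]{CKJ21}
R.~Camilleri, J.~Katz-Samuels, and K.~Jamieson.
High-dimensional experimental design and kernel bandits.
In \emph{ICML}, 2021. arXiv:2105.05806.

\bibitem[Du et~al.(2020)]{du2019good}
S.~S. Du, S.~M. Kakade, R.~Wang, and L.~F. Yang.
Is a good representation sufficient for sample efficient reinforcement learning?
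In \emph{ICLR}, 2020.

\bibitem[Fampa and Lee(2026)]{FL26}
M.~Fampa and J.~Lee.
Row-sparse ah-symmetric reflexive generalized inverses with a few extra rows: local search with approximation guarantees.
arXiv:2611.09719, 2026.

\bibitem[Fedorov(1972)]{Fed72}
V.~V. Fedorov.
\emph{Theory of Optimal Experiments}. Academic Press, 1972.

\bibitem[Foster et~al.(2020)]{FGMZ20}
D.~J. Foster, C.~Gentile, M.~Mohri, and J.~Zimmert.
Adapting to misspecification in contextual bandits.
In \emph{NeurIPS}, 2020.

\bibitem[Hazan and Karnin(2016)]{HK16}
E.~Hazan and Z.~Karnin.
Volumetric spanners: an efficient exploration basis for learning.
\emph{Journal of Machine Learning Research}, 17, 2016.

\bibitem[Kiefer and Wolfowitz(1960)]{KW60}
J.~Kiefer and J.~Wolfowitz.
The equivalence of two extremum problems.
\emph{Canadian Journal of Mathematics}, 12:363--366, 1960.

\bibitem[Lattimore et~al.(2020)]{LSW20}
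T.~Lattimore, Cs.~Szepesv\'ari, and G.~Weisz.
Learning with good feature representations in bandits and in RL with a generative model.
In \emph{ICML}, 2020. arXiv:1911.07676.

\bibitem[Madan et~al.(2019)]{MSTX19}
V.~Madan, M.~Singh, U.~Tantipongpipat, and W.~Xie.
Combinatorial algorithms for optimal design.
In \emph{COLT}, 2019.

\bibitem[Mikhalev and Oseledets(2018)]{MO18}
A.~Mikhalev and I.~V. Oseledets.
Rectangular maximum-volume submatrices and their applications.
\emph{Linear Algebra and its Applications}, 538:187--211, 2018. arXiv:1502.07838.

\bibitem[Mitchell(1974)]{Mit74}
T.~J. Mitchell.
An algorithm for the construction of ``$D$-optimal'' experimental designs.
\emph{Technometrics}, 16(2):203--210, 1974.

\bibitem[Szepesv\'ari(2021)]{Sze21}
Cs.~Szepesv\'ari.
\emph{Theoretical Foundations of Reinforcement Learning}.
Lecture notes, University of Alberta, 2021.

\bibitem[Todd(2016)]{Tod16}
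M.~J. Todd.
\emph{Minimum-Volume Ellipsoids: Theory and Algorithms}. SIAM, 2016.

\bibitem[Van~Roy and Dong(2019)]{DV19}
B.~Van~Roy and S.~Dong.
Comments on the Du-Kakade-Wang-Yang lower bounds.
arXiv:1911.07910, 2019.

\bibitem[Zhu et~al.(2021)]{ZZJ21}
Y.~Zhu, D.~Zhou, R.~Jiang, Q.~Gu, R.~Willett, and R.~Nowak.
Pure exploration in kernel and neural bandits.
In \emph{NeurIPS}, 2021. arXiv:2106.12034.

\end{thebibliography}

\end{document}
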